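\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kb}{\bar\kappa}
\allowdisplaybreaks

\title{Softening the PARAFAC by Interaction Order:\\ Polynomial-Time Estimation and Low-Degree Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parallel factors (PARAFAC) model for a coefficient tensor, a row makes the same contribution to every coefficient it enters. Soft tensor regression lets this contribution vary, but treats the variation as independent noise. We study models in which the variation is systematic: each component is a product of factors that depend on $r$ of the $K$ indices, and $r=1$ is the PARAFAC. Fix $K>r$, and consider a standard Gaussian $p\times\dots\times p$ predictor and a coefficient tensor with bounded entries. Without limits on computation, of order $p^r$ observations suffice to compete with any bounded combination of such components. For $K\ge 2r-1$ we show that the corresponding sample size for efficient estimation is
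\[
p^{\,K-(K-r+1)/2^r},
\]
in the following sense. A polylogarithmic factor above it, a polynomial-time estimator competes with every such combination, whether or not the model is true. A polynomial factor below it, no low-degree polynomial of the outcomes improves asymptotically on the zero estimator for a single random component. For pairwise interactions this sample size is $p^{(3K+1)/4}$, at every order $K\ge3$. For $K<2r-1$ the formula fails, and our two bounds determine the exponent to within $2^{-r-1}$. The lower bound rests on an inequality for irreducible null designs, sharp for $K\ge 2r-1$, which extends Euler's bound on the number of vertices of a triangulated surface.
\end{abstract}

\noindent\textit{keywords:} exchangeable array, Hadamard product, interaction, low-degree polynomial, null design, parafac, tensor regression

\section{Introduction}

A regression on a $K$-mode predictor with $p$ rows along each mode has $p^K$ coefficients. With fewer observations than that, estimation has to borrow strength across entries. The usual device is the PARAFAC, in which every coefficient is a sum of products of row-specific contributions.

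\citet{PZD} argued that fixed contributions are too rigid. In their connectomics application, the importance of a brain region should depend on the region it is connected to. Their soft PARAFAC therefore gives each row a separate contribution to each entry, drawn independently around a row mean. Independent deviations can produce any tensor, but one deviation carries no information about another. If two rows reinforce each other in the same way at all values of the remaining indices, this prior has no means of pooling the evidence.

In this paper we ask what it costs to learn such systematic changes in a row's importance. We grade them by the number $r$ of rows that interact, which gives a ladder of models running from the hard PARAFAC at $r=1$ to an unrestricted tensor at $r=K$. Statistically, each step on the ladder costs a factor $p$ in sample size. For efficient algorithms the steps look very different: as long as $K\geq 2r-1$, each one more than halves the saving in the exponent over unstructured estimation.

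\subsection{Sample size and computation in the literature}

Low-rank tensor regression was developed by \citet{ZLZ} and, in Bayesian form, by \citet{GQD}. For the soft PARAFAC, \citet{PZD} proved posterior consistency in fixed dimension and asked what happens when the predictor grows with the sample size.

The first rung of the ladder is well understood. A low-rank tensor has of order $p$ parameters, while known efficient methods need of order $p^{K/2}$ observations or the equivalent signal strength. See \citet{MR} for denoising, \citet{BM} for completion and \citet{LZ} for regression. Matching lower bounds hold for low-degree polynomials \citep{KWB,LZ,FS}. High-rank tensors generated by one latent variable per row have also been studied \citep{Bala,LW}. In our terms these still have interaction order one.

Interactions between rows appear in additive form in the model of \citet{RS}, where they can be estimated from marginal averages. Multiplicative interactions may leave no trace in any marginal average. They are nevertheless unavoidable in general: by the representation theorem of \citet{Hoover} and \citet{Aldous}, a prior that is invariant under relabeling of rows involves latent variables for pairs of rows, triples of rows, and so on. We know of no published determination of the computational sample size at the intermediate orders $2\le r\le K-2$.

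Our lower bound leads to a question about null designs, that is, weighted sets of entries whose $r$-way marginals all vanish. Their minimum size is classical \citep{FP}. When $K=r+1$ they are cycles of balanced simplicial complexes, whose face numbers are the subject of the lower bound theorems of \citet{KN} and \citet{Oba}. Those results use rigidity theory for simplicial cycles \citep{Fog,CJT} and do not address $K>r+1$.

\subsection{Our contribution}

For integers $1\le r<K$, define
\begin{equation}\label{eq:kappa}
\kappa=\kb=\frac{K-r+1}{2^r}\quad\text{if }K\ge 2r-1,
\qquad\quad
\kappa=\frac{K}{2^{r+1}-2},\quad \kb=\frac{K+1}{2^{r+1}}\quad\text{if }K\le 2r-2.
\end{equation}
We construct a polynomial-time estimator that uses $p^{K-\kappa}$ observations, up to logarithms, and competes with all bounded models of interaction order $r$ (Theorem~\ref{thm:upper}). The only assumption on the true tensor is that its entries are bounded. With polynomially more observations, and $o(p^K)$ in all, it attains the Bayes risk of every exchangeable prior of order $r$ with finite moments (Corollary~\ref{cor:bayes}). Conversely, under a Gaussian design, low-degree polynomials fail polynomially below $p^{K-\kb}$ observations (Theorem~\ref{thm:lower}). The two exponents agree when $K\ge2r-1$, and otherwise differ by less than $2^{-r-1}$. Table~\ref{tab:main} shows the first cases.

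\begin{table}[h]
\centering
\begin{tabular}{llcc}
Interaction order & Modes & Unlimited computation & Theorems \ref{thm:upper} and \ref{thm:lower}\\ \hline
$r=1$ (hard PARAFAC, known) & $K\ge2$ & $p$ & $p^{K/2}$\\
$r=2$ & $K\ge3$ & $p^2$ & $p^{(3K+1)/4}$\\
$r=3$ & $K\ge5$ & $p^3$ & $p^{(7K+2)/8}$\\
$r=4$ & $K\ge7$ & $p^4$ & $p^{(15K+3)/16}$\\ \hline
\end{tabular}
\caption{Sample size thresholds, up to factors $p^{o(1)}$. The lower bounds in the last column are for low-degree polynomials.}
\label{tab:main}
\end{table}

The main step in the lower bound is Theorem~\ref{thm:cycle}, which bounds the number of rows that an irreducible null design can use. We also show that the new rungs are out of reach of entrywise softening. With $o(p^K)$ observations and a rank that is $o(p/\log p)$, the soft PARAFAC posterior does no better than chance on the signs of one random pairwise component (Proposition~\ref{prop:softer}). All proofs are in Appendix~\ref{app}.

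\section{Tensor regression}

\subsection{Notation}

Tensors are indexed by $x=(x_1,\dots,x_K)\in[p]^K$, with $p\ge3$ and $P=p^K$. For $I\subseteq[K]$ we write $x_I=(x_k)_{k\in I}$. A \emph{row} is a value of one index along one mode, and $\circ$ is the entrywise product. The Frobenius inner product is $\ip{\cdot}{\cdot}_F$, and we mostly use the normalized versions
\[
\ip{A}{B}=\frac1P\sum_xA_xB_x,\qquad \|A\|^2=\ip AA,\qquad \|A\|_\infty=\max_x|A_x| .
\]
The map $\clip$ truncates each entry to $[-1,1]$. The integers $K$ and $r$ are fixed and limits are taken as $p\to\infty$. Running time counts real arithmetic operations and spectral decompositions of matrices of polynomial size.

\subsection{The regression model}

We observe $n$ independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{eq:model}
Y_i=P^{-1/2}\ip{X_i}{B}_F+\epsilon_i,\qquad \epsilon_i\sim N(0,\tau^2),
\end{equation}
where $\tau>0$ is fixed and $\epsilon_i$ is independent of $X_i$. In the \emph{Gaussian design} the entries of $X_i$ are independent standard normal. The scaling makes the signal-to-noise ratio of order one when the entries of $B$ are, and $\|\widehat B-B\|^2$ is the excess prediction error.

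Our estimator needs much less than this. It only uses that the tensors $Z_i=\sqrt P\,Y_iX_i$, viewed as vectors, are independent and identically distributed with
\begin{equation}\label{eq:design}
\E Z_i=B,\qquad \Cov(Z_i)\preceq VP\cdot I
\end{equation}
for a known $V\ge1$. If $\|B\|_\infty\le1$, the Gaussian design satisfies \eqref{eq:design} with $V=\tau^2+2$. So does tensor completion, where $X_i$ is $\sqrt P$ times the indicator of a uniformly chosen entry.

\section{Between the hard and the soft PARAFAC}

\subsection{Components of interaction order $r$}

Let $\cA_r$ be the set of tensors of the form
\begin{equation}\label{eq:atom}
A_x=\prod_{I\subseteq[K],\ |I|=r}a_I(x_I),\qquad a_I:[p]^r\to\{-1,1\},
\end{equation}
and let
\[
\|T\|_{(r)}=\inf\Big\{\sum_d|c_d| : T=\sum_dc_dA^{(d)},\ A^{(d)}\in\cA_r\Big\}.
\]
By multilinearity, a product \eqref{eq:atom} with arbitrary factors in $[-1,1]$ has norm at most one, and a sum of $D$ such products has norm at most $D$.

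\citet{PZD} write the coefficient tensor as $\sum_dB_1^{(d)}\circ\dots\circ B_K^{(d)}$, where $B_k^{(d)}$ holds the contributions of the rows along mode $k$. For $r=1$ the contribution of row $x_k$ depends on $x_k$ alone. For $r=2$ it is multiplied by one factor for each of the other rows in the entry. For larger $r$ there is one factor for each set of $r-1$ other rows.

Our lower bounds use the \emph{parity prior of order $r$}: the law of \eqref{eq:atom} when all the $a_I(x_I)$ are independent uniform signs.

\subsection{Entrywise softening does not learn interactions}

The soft PARAFAC prior has the form
\begin{equation}\label{eq:soft}
B_x=\sum_{d=1}^D\prod_{k=1}^K\big(\gamma^{(d)}_{k,x_k}+\sigma_{k,d}\,\xi^{(d)}_{k,x}\big),
\end{equation}
where the $\xi$'s are independent standard normal and $(\gamma,\sigma)$ has some prior.

\begin{prop}\label{prop:softer}
Let $2\le r<K$. Consider the Gaussian design with known $\tau$, let $n=o(P)$, and draw the true tensor $B^0$ from the parity prior of order $r$. Let $\pi$ be a prior of the form \eqref{eq:soft} with $D=o(p^{r-1}/\log p)$ and $\pi(\|B\|\le1)\ge e^{-o(P)}$. If $\widetilde B$ is a draw from the posterior under $\pi$, then $\ip{\sgn\widetilde B}{B^0}\to0$ in probability.
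\end{prop}

\begin{remark}\textit{The mass condition.}
The priors of \citet{PZD}, with fixed hyperparameters and finite prior variance, satisfy it. If their scale parameters $\tau_\gamma$ and $\sigma_k^2$ are at most $cP^{-1/K}$, Markov's inequality gives $\|B\|\le1$ with probability at least one half. Under gamma priors this event has probability at least a power of $1/P$.
\end{remark}

\section{Estimation at interaction order $r$}

\subsection{The sample size with unlimited computation}

\begin{prop}\label{prop:stat}
Consider the Gaussian design. If $\|B\|_\infty\le1$ and $n\ge p^r$, the projection $\widehat T$ of $n^{-1}\sum_iZ_i$ onto $\{T:\|T\|_{(r)}\le M\}$ satisfies
\[
\E\|\widehat T-B\|^2\le\min_{\|T\|_{(r)}\le M}\|T-B\|^2+C_{K,\tau}\,M\sqrt{p^r/n}.
\]
If $n=o(p^r)$, every estimator has $\E\|\widehat B-B\|^2\ge1-o(1)$ under the parity prior of order $r$.
\end{prop}

\subsection{A polynomial-time estimator}

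\begin{theorem}\label{thm:upper}
Let $1\le r<K$ and let $\kappa$ be as in \eqref{eq:kappa}. There is a constant $C=C(K,r)$ with the following property. For $\varepsilon\in(0,1/2)$ and
\[
n\ge V\,p^{K-\kappa}\,(\varepsilon^{-1}\log p)^C,
\]
there is an estimator $\widehat B$ with entries in $[-1,1]$, computable in time polynomial in $n$ and $p$, such that whenever $\|B\|_\infty\le1$ and \eqref{eq:design} holds,
\[
\E\|\widehat B-B\|^2\le\inf_T\Big\{\|T-B\|^2+\varepsilon\big(1+\|T\|_{(r)}\big)\Big\}.
\]
\end{theorem}

\begin{remark}\textit{Where the exponent comes from.}
Averaging the $Z_i$ gives $B$ with noise variance of order $\nu=P/n$ per entry. The product of two parallel slices of a tensor in $\cA_r$ has one mode fewer and interaction order $r-1$, and it is observed with variance $\nu^2$. After $r-1$ such steps we reach a rank-one tensor with $K-r+1$ modes and variance $\nu^{2^{r-1}}$. A spectral method finds it if this variance is below $p^{(K-r+1)/2}$.
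\end{remark}

\begin{remark}\textit{Origins of the method.}
Taking products to lower the order is the idea behind box norms \citep{BNS,Gowers} and recursive decoding of Reed--Muller codes \citep{Dumer}. Here $B$ need not be close to any one component, so the estimates obtained from different pairs of slices need not fit together. We reconcile them by a boosting argument in the style of \citet{FK}, \citet{TTV} and \citet{HKRR}. It produces a low-rank projection on each fiber of the first mode, which reduces the noise by a factor of order $p$ and lets the recursion continue.
\end{remark}

Call a prior \emph{exchangeable of order $r$} if
\begin{equation}\label{eq:AH}
B_x=f\big((U_{I,x_I})_{|I|\le r},\,U_x\big)
\end{equation}
for a fixed measurable $f$ and independent uniform variables $U$. Given its global hyperparameters, the soft PARAFAC is of order one. At order $K-1$, \eqref{eq:AH} is the general Aldous--Hoover representation. Let $W_x$ be the conditional mean of $B_x$ given all the $U_{I,x_I}$ with $|I|\le r$, and put $\sigma_f^2=\E(B_x-W_x)^2$.

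\begin{coro}\label{cor:bayes}
Consider the Gaussian design, with $n\ge p^{K-\kappa+\delta}$ for a fixed $\delta>0$ and $n=o(P)$. There is a polynomial-time estimator, tuned using only $K$, $r$ and $\delta$, with the following property. For every prior \eqref{eq:AH} under which $B_x$ has finite moments of all orders, both its risk and the Bayes risk converge to $\sigma_f^2$.
\end{coro}

\subsection{A lower bound for low-degree polynomials}

An estimator has \emph{degree at most $\Delta$} if each of its entries is a polynomial of degree at most $\Delta$ in $(Y_1,\dots,Y_n)$. The coefficients may be arbitrary measurable functions of the predictors. Failure at degrees well above $\log p$ is a standard form of evidence for computational hardness \citep{KWB,SW}, although it is not a proof that all efficient algorithms fail.

\begin{theorem}\label{thm:lower}
Let $1\le r<K$ and let $\kb$ be as in \eqref{eq:kappa}. Consider the Gaussian design, with $B$ drawn from the parity prior of order $r$. If
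\[
n\le\frac{\min(1,\tau^4)}{16\,(\Delta+1)^{3K+4}}\;p^{K-\kb},
\]
then every estimator of degree at most $\Delta$ has $\E\|\widehat B-B\|^2\ge1-p^{-\kb}$.
\end{theorem}

The zero estimator has risk one. So for $n\le p^{K-\kb-\delta}$ it is asymptotically optimal among estimators whose degree is a sufficiently small power of $p$. For $n\ge p^{K-\kappa+\delta}$, Theorem~\ref{thm:upper} with $T=B$ gives vanishing risk under the same prior.

\subsection{How many rows an irreducible null design can use}\label{sec:cycles}

A set of entries can help a polynomial only if its entries are jointly dependent under the prior. Each entry in the set costs a factor $n/P$, and each row it uses gains a factor $p$. The exponent in Theorem~\ref{thm:lower} is therefore governed by the largest possible number of rows per entry.

Let $\Gamma$ be a vector space over $\mathbb F_2$, and identify an entry $x$ with its set of $K$ rows. A \emph{chain} is a finitely supported map $\mu$ from entries to $\Gamma$. Write $|\mu|$ for the size of its support and $v(\mu)$ for the number of rows that the support uses. A chain is an \emph{$r$-cycle}, or null design of strength $r$, if
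\[
\sum_{x\supseteq F}\mu(x)=0\quad\text{for every set $F$ of at most $r$ rows.}
\]
A nonzero $r$-cycle is \emph{irreducible} if its restriction to a nonempty proper subset of its support is never an $r$-cycle.

\begin{theorem}\label{thm:cycle}
Let $1\le r<K$. Every irreducible $r$-cycle $\mu$ on $K$ modes satisfies
\[
v(\mu)\le2K+\kb\,\big(|\mu|-2^{r+1}\big).
\]
For $K\ge2r-1$ this reads $v(\mu)\le(K-r+1)\,|\mu|/2^r+2(r-1)$, and equality holds for arbitrarily large cycles.
\end{theorem}

\begin{remark}\textit{Relation to Euler's bound.}
For $K=3$ and $r=2$ the inequality is $v\le|\mu|/2+2$, Euler's bound for a connected, three-colored triangulated surface with $|\mu|$ triangles. For $K>r+1$ the entries are no longer the facets of a simplicial cycle. We borrow from \citet{Fog} the idea of identifying two vertices and decomposing the result into irreducible cycles. In place of rigidity, we use that the parts of this decomposition form an irreducible structure of strength $r-1$, and induct on $r$.
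\end{remark}

\section{Discussion}

We studied coefficient tensors in which the importance of a row changes systematically with the rows it meets. For $K\ge2r-1$, and in the low-degree sense, we determined the exponent of the sample size at which interactions of order $r$ become efficiently learnable. For pairwise interactions on four modes, $p^2$ observations carry the information and about $p^{13/4}$ are needed to extract it efficiently. The soft PARAFAC posterior fails until the sample size is of order $p^4$.

For $K\le2r-2$ we have $\kappa>(K-r+1)/2^r$, so the restriction $K\ge2r-1$ marks a real change of behavior. We do not close the remaining gap between $\kappa$ and $\kb$ in that range, where we expect $\kappa$ to be the right value.

Our estimator is designed to establish a threshold. The constant $C$ in Theorem~\ref{thm:upper} is large, and we make no claim that the dependence on $\varepsilon$ is optimal. A prior with explicit pairwise factors would be the natural practical counterpart. It would be useful to know whether its posterior can be sampled efficiently at these sample sizes, and how the exponents change when the modes have different lengths.

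\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:softer}}

Put $m_x=\E(\sgn B_x\mid\gamma,\sigma)$ under \eqref{eq:soft}. This expectation is unchanged if the same variables $\xi_k^{(d)}$ are used for every $x$, and then \eqref{eq:soft} has rank at most $D$. So $m$ is an average of sign patterns of tensors of rank at most $D$.

A family of $P$ polynomials of degree $K$ in $\ell\le P$ real variables has at most $(CKP/\ell)^\ell$ sign patterns \citep{PR}. With $\ell=DKp$ this is $\exp\{o(p^r)\}$. For a fixed pattern $S$, condition on all factors of $B^0$ but one. Hoeffding's inequality gives $\Pr(|\ip S{B^0}|>\varepsilon)\le2e^{-\varepsilon^2p^r/2}$. Hence, with probability tending to one, $|\ip m{B^0}|\le\varepsilon$ for all $(\gamma,\sigma)$. The entries of $B$ are independent given $(\gamma,\sigma)$, so for such $B^0$,
\[
\pi\big(|\ip{\sgn B}{B^0}|>2\varepsilon\big)\le2e^{-\varepsilon^2P/2}.
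\]
Let $\mathrm{RSS}(B)$ be the residual sum of squares. The posterior probability of an event is at most its prior probability divided by $J=\int e^{-\mathrm{RSS}/(2\tau^2)}d\pi$. Restrict this integral to $\|B\|\le1$, where $\E\,\mathrm{RSS}\le n(\tau^2+4)$, and apply Jensen's inequality. This gives $\E\log(1/J)=o(P)$. Since $J\le1$, Markov's inequality completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:stat}}

Let $\bar Z=n^{-1}\sum_iZ_i$. For $\|T\|_{(r)}\le M$, the definition of $\widehat T$ gives
\[
\|\widehat T-B\|^2\le\|T-B\|^2+4M\max_{A\in\cA_r}\ip{\bar Z-B}{A}.
\]
Each $\ip{Z_i}A$ is a product of two centered normal variables with variances at most $1+\tau^2$, and $\log|\cA_r|\le\binom Krp^r$. Bernstein's inequality bounds the expected maximum by $C\sqrt{p^r/n}$.

For the second claim, fix $x$ and $I$, and reveal all signs except $a_I(x_I)$. Its two values give opposite values of $B_x$, and the two laws of the data have Kullback--Leibler divergence $2n/(\tau^2p^r)\to0$. So the posterior mean of $B_x$ tends to zero in $L^2$.\qed

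\subsection{Proof of Theorem \ref{thm:upper}}

Put $N_r(R)=\max_{A\in\cA_r}\ip RA$. A \emph{$\nu$-oracle} for a tensor $R$ returns at each call an independent copy of a random tensor with mean $R$ and covariance at most $\nu I$. We always have $\nu\le P$. Given $\varepsilon,\eta\in(0,1/2)$, \emph{few} means at most $\{\log p/(\varepsilon\eta)\}^{O(1)}$. Implied constants depend only on $K$ and $r$. Averaging calls reduces $\nu$ by their number.

Call $(K,r,\nu)$ \emph{learnable} if there is a constant $C\geq1$ such that, for all $\varepsilon$ and $\eta$, some algorithm does the following for every $R$ with $\|R\|_\infty\le1$. It makes few calls to a $\nu$-oracle for $R$, runs in time polynomial in $p/(\varepsilon\eta)$, and returns $g$ with $\|g\|_\infty\le1$. If $N_r(R)\ge\varepsilon$, then $\ip Rg\ge\varepsilon^C$ with probability at least $1-\eta$.

Every step below uses fresh calls and is analyzed conditionally on the earlier ones. There are few steps, so their failure probabilities can be made to sum to at most $\eta$. We use four tools.

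\medskip\noindent\textbf{(a) Validation.} For known $g$ with $\|g\|\le1$, one call estimates $\ip Rg$ with variance at most $\nu/P\le1$. Few calls estimate it to any accuracy $\varepsilon^{O(1)}$.

\medskip\noindent\textbf{(b) Projection.} Let $\Pi$ be a known orthogonal projection of rank $m$, where $m\nu/P$ is few, and suppose $\|\Pi R\|\ge\varepsilon^{O(1)}$. Since $|\clip(z)-z|\le z^2/4$, we have $\ip R{\clip(\Pi R)}\ge\frac34\|\Pi R\|^2$. One call $Z$ has $\E\|\Pi(Z-R)\|^2\le m\nu/P$. So for an average $\bar Z$ of few calls, $g=\clip(\Pi\bar Z)$ has $\ip Rg\ge\frac12\|\Pi R\|^2$ with the required probability. Taking $\Pi=I$ shows that $(K,r,1)$ is learnable for all $r\le K$.

\medskip\noindent\textbf{(c) Parallel use.} Let $(R_i)$ be polynomially many tensors bounded by one, with a probability distribution on the index $i$. Suppose one round of calls supplies a $\nu$-oracle call for every $R_i$, with arbitrary dependence across $i$. If $(K,r,\nu)$ is learnable and $\E_iN_r(R_i)\ge2\varepsilon$, then few rounds give tensors $g_i$, bounded by one, with $\E_i\ip{R_i}{g_i}\ge\varepsilon^{C+1}/2$.

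To see this, run the algorithm for each $i$, estimate $\ip{R_i}{g_i}$ to within $\varepsilon^C/2$, and set $g_i=0$ if the estimate is below $\varepsilon^C/2$. Except with a probability $\eta'$ of our choice, index $i$ then has $\ip{R_i}{g_i}\ge\varepsilon^C\mathbf 1\{N_r(R_i)\ge\varepsilon\}$. The indices with $N_r(R_i)\ge\varepsilon$ have mass at least $\varepsilon$. By Markov's inequality, the failing indices have mass at most $\varepsilon^{C+1}/4$ except with probability $4\eta'\varepsilon^{-C-1}$.

\medskip\noindent\textbf{(d) Spectral estimation.} Let $A$ be a symmetric $d\times d$ matrix with $d\le P$ and Frobenius norm at most one. Suppose $O(1)$ calls give a matrix $Y$ with $\E Y=A$, such that $\E|Yv|^2$ and $\E|Y^Tv|^2$ are at most $\sigma^2=O(1)$ for Euclidean unit vectors $v$. Then $Y_0=(Y+Y^T)/2$ has $\|\E Y_0^2\|_\op\le\sigma^2$. From $L$ independent copies of $Y_0$, the spectrally truncated mean $\widehat A$ of \citet[Theorem 3.1 and (3.11)]{Minsker} satisfies, for a prescribed $s>0$,
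\[
\Pr\big(\|\widehat A-A\|_\op\ge\sigma\sqrt{s/L}\big)\le2de^{-s/2}.
\]
So for $\delta=\varepsilon^{O(1)}$, few calls give $\|\widehat A-A\|_\op\le\delta$. Let $\Pi$ project onto the eigenvectors of $\widehat A$ whose eigenvalues exceed $2\delta$ in absolute value. By Weyl's inequality $\Pi$ has rank at most $\delta^{-2}$, and $\|A(I-\Pi)\|_\op\le3\delta$.

Our matrices $Y$ are multilinear in independent calls. Then $\E|Yv|^2$ is monotone in the second moment matrix of each call. To bound it, we may therefore replace each call by $R+\sqrt\nu\,G$, where $G$ has independent standard normal entries.

\begin{lemma}\label{lem:rec}
For $1\le r<K$ and $\nu=p^{(K-r+1)/2^r}$, the triple $(K,r,\nu)$ is learnable.
\end{lemma}

\begin{proof}
\textbf{The case $r=1$.} Let $M_k$ be the $p\times(P/p)$ unfolding of $R$ along mode $k$, and let $A_k=M_kM_k^T/P$. This matrix is positive semidefinite with trace at most one. Form $Y$ by replacing the two copies of $M_k$ with independent calls. Then $Y^T$ has the law of $Y$, and since $\nu=\sqrt P$,
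\[
\E|Yv|^2\le1+\frac\nu P+\frac{\nu p}P+\frac{\nu^2}P\le4 .
\]
Tool (d) gives projections $\Pi_k$ with $\|(I-\Pi_k)M_k\|_\op^2\le3\delta P$. Let $\Pi=\bigotimes_k\Pi_k$. Telescoping over the modes shows that $|\ip{R-\Pi R}T|\le K\sqrt{3\delta}$ for $T\in\cA_1$. With $\delta=\varepsilon^2/(12K^2)$ we get $\|\Pi R\|\ge\varepsilon/2$, and (b) applies.

\medskip\noindent\textbf{The case $r\ge2$.} We induct on $K$. The triple $(K-1,r-1,\nu^2)$ is learnable by induction. So is $(K-1,r,\nu/p)$: by induction if $r<K-1$, and by (b) if $r=K-1$, since then $\nu\le p$.

Write $x=(a,u)$ with $a\in[p]$ and $u\in[p]^{K-1}$, and write $R_a$ for the slice $R(a,\cdot)$. Fix $T\in\cA_r$ with $\ip RT\ge\varepsilon$. On $K-1$ modes, $T_b\in\cA_r$ and $T_b\circ T_{b'}\in\cA_{r-1}$ for all $b,b'$.

\smallskip\noindent\emph{Step 1: projections on fibers.} Let $Q(a,a',u)=R(a,u)R(a',u)$. We maintain an approximation $\widehat Q$ with entries in $[-1,1]$, starting from zero. For each $u$, regard $\widehat Q(\cdot,\cdot,u)$ as the kernel of an operator on $L^2([p])$ with the uniform probability measure. Let $\Pi_u$ project onto its left singular functions $\phi_i$ with singular values $s_i>\delta$, where $\delta=\varepsilon^2/8$. Since $\sum_is_i^2\phi_i(a)^2=\E_b\widehat Q(a,b,u)^2\le1$, the kernel of $\Pi_u$ satisfies $|\Pi_u(a,b)|\le\delta^{-2}$. Let $\Pi$ be the orthogonal projection on tensors that acts by $\Pi_u$ on fiber $u$, and put $S=T-\Pi T$.

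Suppose that $\ip RS\ge\varepsilon/2$. Write $S^{(2)}(a,a',u)=S(a,u)S(a',u)$. Then
\[
\ip Q{S^{(2)}}=\E_u\{\E_aR(a,u)S(a,u)\}^2\ge2\delta,\qquad \ip{\widehat Q}{S^{(2)}}\le\delta\|S\|^2\le\delta .
\]
Define the known tensors $m_{a0}=1$ and $m_{ab}(u)=\delta^2\Pi_u(a,b)$ for $b\in[p]$, all bounded by one. Put
\[
R_{aa'bb'}=\tfrac12(Q-\widehat Q)(a,a',\cdot)\circ m_{ab}\circ m_{a'b'} .
\]
Draw the four indices independently, with $a,a'$ uniform, and with $b,b'$ equal to $0$ with probability one half and uniform otherwise. We have $S_a=T_a-\delta^{-2}p^{-1}\sum_{b\in[p]}m_{ab}\circ T_b$. Expanding $S_a\circ S_{a'}$ gives
\[
\delta\le\ip{Q-\widehat Q}{S^{(2)}}\le8\delta^{-4}\,\E\,N_{r-1}(R_{aa'bb'}).
\]
For independent calls $Z,Z'$, the tensor $Z_a\circ Z'_{a'}$ has mean $Q(a,a',\cdot)$. By the Schur product theorem its covariance is at most $(2\nu+\nu^2)I$. So two calls supply a $\nu^2$-oracle call for every $R_{aa'bb'}$. Tool (c) gives tensors $g_{aa'bb'}$ such that
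\[
G(a,a',\cdot)=\E_{b,b'}\,m_{ab}\circ m_{a'b'}\circ g_{aa'bb'}
\]
has $\|G\|_\infty\le1$ and $\ip{Q-\widehat Q}G\ge\gamma$, for a known $\gamma=\varepsilon^{O(1)}$. Replacing $\widehat Q$ by $\clip(\widehat Q+\gamma G)$ then lowers $\|Q-\widehat Q\|^2$ by at least $\gamma^2$.

The update does not use $T$, and we perform it for $\lfloor\gamma^{-2}\rfloor+1$ rounds. Since $\|Q\|\le1$, in at least one round we must have $\ip RS<\varepsilon/2$, and hence $\ip{\Pi R}T>\varepsilon/2$.

\smallskip\noindent\emph{Step 2: learning the projected slices.} For the projection $\Pi$ of each round, let $R'=\delta^2\Pi R$, so that $R'_a=p^{-1}\sum_{b\in[p]}m_{ab}\circ R_b$ is bounded by one. The linear map $R\mapsto R'_a$ has Euclidean operator norm at most $p^{-1/2}$. So one call supplies a $(\nu/p)$-oracle call for every slice $R'_a$. In the round found above, $\E_aN_r(R'_a)\ge\delta^2\varepsilon/2$. Tool (c) gives $g'$, bounded by one, with $\ip{R'}{g'}\ge\varepsilon^{O(1)}$. Then $g=\delta^2\Pi g'$ is bounded by one and $\ip Rg=\ip{R'}{g'}$. Finally, use (a) to choose among the candidates from the different rounds.
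\end{proof}

\begin{lemma}\label{lem:box}
For $r<K\le2r-2$ and $\kappa=K/(2^{r+1}-2)$, the triple $(K,r,p^\kappa)$ is learnable.
\end{lemma}

\begin{proof}
Partition the modes into $r+1$ nonempty blocks. For $\omega\in\{0,1\}^{r+1}$, let $x^\omega$ agree with $x$ on the blocks where $\omega$ is $0$ and with $x'$ on the others. Let $\Omega$ be the set of nonconstant $\omega$, and define
\[
A(x,x')=P^{-1}\prod_{\omega\in\Omega}R_{x^\omega}.
\]
This matrix is symmetric with Frobenius norm at most one. Each factor of $T\in\cA_r$ misses some block. One application of Cauchy--Schwarz per block removes all the factors, and gives the box-norm inequality $\ip R{AR}\ge\ip RT^{2^{r+1}}$.

Form $Y$ by using an independent call for each $\omega$. Then $Y^T$ has the law of $Y$. After replacing calls by $R+\sqrt\nu G$, expand $Y$ according to the set $\Omega'\subseteq\Omega$ of noise factors. The terms are orthogonal. Let $J$ be the union of the blocks on which some $\omega\in\Omega'$ equals $1$. For fixed $x$, different values of $x'_J$ give orthogonal noise monomials. By Cauchy--Schwarz over the other coordinates of $x'$, the term $\Omega'$ contributes at most $\nu^{|\Omega'|}p^{-|J|}$ to $\E|Yv|^2$.

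If $J=[K]$, then $\kappa|\Omega'|\le K$. If $J$ consists of $q\le r$ blocks, then
\[
\kappa|\Omega'|\le\kappa(2^q-1)\le\kappa\,\frac qr\,(2^r-1)=\frac{qK}{2r}\le|J| .
\]
So each term contributes at most one, and (d) applies. The resulting projection satisfies $\varepsilon^{2^{r+1}}\le\ip R{AR}\le\|\Pi R\|+3\delta$. Take $\delta=\varepsilon^{2^{r+1}}/6$ and apply (b).
\end{proof}

\noindent\textbf{Completion of the proof.} By the two lemmas, $(K,r,p^\kappa)$ is learnable. By \eqref{eq:design}, the average of $\lceil Vp^{K-\kappa}\rceil$ of the $Z_i$ is one call to a $p^\kappa$-oracle for $B$. Put $\varepsilon_1=\varepsilon/6$ and $\gamma=\varepsilon_1^C$, with $C$ the constant of learnability.

Start from $\widehat B=0$. Run the algorithm on $(B-\widehat B)/2$ with accuracy $\varepsilon_1$ to get $g$. Estimate the inner products of $B-\widehat B$ with $g$ and with $-\widehat B$ to within $\gamma/4$. If one of these two directions, call it $g_*$, has estimate at least $3\gamma/4$, replace $\widehat B$ by $\clip(\widehat B+\gamma g_*/2)$ and repeat. Otherwise stop. We allow at most $\lfloor4/\gamma^2\rfloor+1$ rounds and a total failure probability of $\varepsilon_1$.

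If nothing fails, each update lowers $\|B-\widehat B\|^2$ by at least $\gamma^2/4$, so the stopping rule is reached. At that point $N_r(B-\widehat B)\le2\varepsilon_1$ and $\ip{B-\widehat B}{\widehat B}\ge-\varepsilon_1$. For every $T$,
\[
\|B-T\|^2\ge\|B-\widehat B\|^2+2\ip{B-\widehat B}{\widehat B-T}\ge\|B-\widehat B\|^2-2\varepsilon_1-4\varepsilon_1\|T\|_{(r)} .
\]
Failure adds at most $4\varepsilon_1$ to the risk. The total number of calls is $(\varepsilon^{-1}\log p)^{O(1)}$.\qed

\subsection{Proof of Corollary \ref{cor:bayes}}

Let $\varepsilon=p^{-\delta/(2C)}$, $L=\varepsilon^{-1/3}$ and $V=\log p$. Apply Theorem~\ref{thm:upper} to the outcomes $Y_i/L$ and multiply the result by $L$. For large $p$, given any $B$ with $\|B\|_\infty\le L$, the risk is at most $\|T-B\|^2+\varepsilon(L^2+L\|T\|_{(r)})$ for every $T$. Since all moments are finite, $\Pr(\|B\|_\infty>L)$ decays faster than any power of $p$, and this event contributes $o(1)$ to the risk.

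As a function of $(U_{I,x_I})_{|I|\le r}$, the variable $W_x$ can be approximated in $L^2$ by a finite sum of products of bounded functions of one argument. So for each $\rho>0$ there is a random tensor $T$, with $\|T\|_{(r)}$ bounded by a constant, such that $\E\|T-B\|^2\le\sigma_f^2+\rho$. The limiting risk is therefore at most $\sigma_f^2$.

For the lower bound, fix $x$. Let $\mathcal U$ consist of all latent variables except $U_x$, and let $\mathcal D$ consist of $\mathcal U$ and the data. Truncate $B_x$ at $\pm M$ and center it given $\mathcal U$ to obtain $e_M$. Let $e_M'$ be the same variable with $U_x$ resampled. Changing $B_x$ by $z$ shifts the outcome vector by a vector of expected length at most $|z|\sqrt{n/P}$. Hence $(\mathcal D,e_M)$ and $(\mathcal D,e_M')$ are $o(1)$ apart in total variation. With $\widehat e=\E(e_M\mid\mathcal D)$,
\[
\E\,\widehat e^{\,2}=\E(\widehat e\,e_M)=\E(\widehat e\,e_M')+o(1)=o(1).
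\]
Letting $M\to\infty$ shows that $\E(B_x-W_x\mid\mathcal D)\to0$ in $L^2$. So the Bayes risk is at least $\sigma_f^2-o(1)$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Theorem~\ref{thm:cycle}, which is proved in the next subsection.

\medskip\noindent\textbf{Nonzero cumulants.} Fix an entry $o$. For a tuple $\mathbf x=(x^1,\dots,x^d)$ of entries, let $c(\mathbf x)$ be the joint cumulant of $B_o,B_{x^1},\dots,B_{x^d}$. All moments are at most one in absolute value, so the moment-cumulant formula gives $|c(\mathbf x)|\le(d+1)^d$. Let $S$ be the set $\{o,x^1,\dots,x^d\}$, and suppose $c(\mathbf x)\ne0$ and $|S|\ge2$.

For $A\subseteq S$, the moment $\E\prod_{x\in A}B_x$ is one if the indicator of $A$ is an $\mathbb F_2$-valued $r$-cycle, and zero otherwise. Let $\mu_1,\dots,\mu_q$ list all such cycles, and put $\mu=(\mu_1,\dots,\mu_q)$, an $r$-cycle with values in $\mathbb F_2^q$. Suppose the restriction of $\mu$ to a nonempty proper subset $S_1$ of $S$ were a cycle, possibly zero. Then every moment would factor over $S_1$ and $S\setminus S_1$. The two groups of variables would be independent, and the cumulant would vanish. So $\mu$ is irreducible with support $S$.

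Since $\kb\ge K/(2^{r+1}-2)$ (see \eqref{eq:params} below), Theorem~\ref{thm:cycle} gives $v(\mu)-K\le\kb(|S|-2)$. Thus, for $d\geq1$ and $c(\mathbf x)\ne0$, including the case $|S|=1$:
\begin{enumerate}
\item[(i)] $\mathbf x$ uses at most $\kb(d-1)$ rows outside $o$;
\item[(ii)] each of these rows lies in at least two distinct entries of $S$.
\end{enumerate}
Each coordinate of each $x^l$ either repeats that of an earlier entry, counting $o$, or is new. By (i), at most $(d+1)^{Kd}p^{\kb(d-1)}$ tuples have $c(\mathbf x)\ne0$.

\medskip\noindent\textbf{The cumulant bound.} \citet[Theorem 2.2 and Section 2.5]{SW} prove the following. Let $y=s+\xi$, where $s$ is a random vector and $\xi$ is independent standard normal, and let $b$ be a scalar function of $s$. Every polynomial $f$ of degree at most $\Delta$ satisfies
\[
\E\{f(y)-b\}^2\ge\E b^2-\sum_{d=0}^\Delta\frac1{d!}\sum_{i_1,\dots,i_d}\mathrm{cum}(b,s_{i_1},\dots,s_{i_d})^2 .
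\]
Apply this conditionally on the predictors, with $s_i=\ip{X_i}B_F/(\tau\sqrt P)$ and $b=B_o$. The prior has finite support, so $s$ determines $B$ for almost every design. The term $d=0$ vanishes. By multilinearity, the expectation of term $d$ over the design is
\[
E_d=\frac1{d!\,(\tau^2P)^d}\sum_{\mathbf x,\mathbf x'}c(\mathbf x)c(\mathbf x')\sum_{i_1,\dots,i_d}\E\prod_{l=1}^dX_{i_l,x^l}X_{i_l,x'^l}.
\]

Wick's formula writes the expectation as a sum over the $(2d-1)!!\le2^dd!$ pairings of the $2d$ factors. Paired factors must have the same observation index and the same entry. Suppose a pairing has $u\le d/2$ pairs within $\mathbf x$, and hence $u$ pairs within $\mathbf x'$. It leaves at most $n^{d-u}$ choices of $(i_1,\dots,i_d)$. Given $\mathbf x$, it determines $\mathbf x'$ except for $u$ free entries. By (ii), these contain at most $Ku/2$ rows that are in neither $o$ nor the determined entries. So there are at most $(d+1)^{Ku}p^{Ku/2}$ choices of $\mathbf x'$ with $c(\mathbf x')\ne0$.

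Put $\bar n=p^{K-\kb}$. We have $n\le\bar n$, and $p^{K/2}\le\bar n$ because $\kb\le K/2$. Hence $n^{d-u}p^{Ku/2}\le(n\bar n)^{d/2}$, and
\[
E_d\le p^{-\kb}\Big\{2\tau^{-2}(d+1)^{2+3K/2}\sqrt{n/\bar n}\Big\}^d\le p^{-\kb}\,2^{-d}\qquad(1\le d\le\Delta).
\]
Summing over $d$ and averaging over $o$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:cycle}}

Each mode is given an unlimited supply of rows. The \emph{slice} $\mu_z$ is the restriction of $\mu$ to the entries containing row $z$, and $|\mu_z|$ is the \emph{degree} of $z$. We use three elementary facts.

\begin{enumerate}
\item[(F1)] A slice of an $s$-cycle is an $(s-1)$-cycle. Deleting a mode that is constant on the support of a chain does not change which of its restrictions are cycles of a given strength. Identifying two rows of one mode, and adding the values of entries that become equal, maps $s$-cycles to $s$-cycles.
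\item[(F2)] A nonzero $s$-cycle has at least $2^{s+1}$ entries. Indeed, it has at least two. For $s\ge1$ it therefore has two disjoint nonzero slices, and induction applies.
\item[(F3)] Let $\mu$ be an irreducible $s$-cycle. Let $A$ be a nonempty proper subset of the support of $\mu_z$ on which $\mu$ is an $(s-1)$-cycle. Replacing $z$ by a new row in the entries of $A$ gives an $s$-cycle with the same number of entries and one more row. It is irreducible by (F1). We call this \emph{splitting} $z$.
\end{enumerate}

\noindent\textbf{Parameters.} Put $t=K-r$ and $\lambda=2^r\kb=\max\{t+1,(K+1)/2\}$. At \emph{level} $s\in\{0,\dots,r\}$ we consider $s$-cycles on $K_s=t+s$ modes, and set
\[
\theta_s=\lambda/2^s,\qquad H_s=2\lambda-K_s,\qquad h_s=H_s-1 .
\]
Then $h_{s-1}=H_s$, $\theta_{s-1}=2\theta_s$, and
\begin{equation}\label{eq:params}
h_s\ge\max(1,\theta_s)\qquad(0\le s\le r-1).
\end{equation}
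Indeed, $h_s\ge2\lambda-K\ge1$, which suffices if $\lambda\le2^s$. If $\lambda>2^s$, then $2\lambda-\theta_s\ge(t+1)+(2^s-1)\ge K_s+1$. For $s=r-1$, \eqref{eq:params} gives $2^{r+1}\kb-K\ge2\kb$, the inequality used in the previous subsection.

For a set $W$ of rows meeting every mode, its \emph{excess} is $e(W)=|W|-K_s$. The excess $e(\mu)$ of a nonzero chain is that of the rows it uses. The inequality of the theorem is the case $s=r$ of
\begin{equation}\tag{$\mathrm P_s$}
e(\mu)\le\theta_s|\mu|-H_s\quad\text{for every irreducible $s$-cycle $\mu$ on $K_s$ modes.}
\end{equation}

\noindent\textbf{A stronger statement.} A \emph{piece} at level $s$ is a triple $(W,\mu,w)$. Here $W$ is a finite set of rows meeting every mode, $\mu$ is a chain using only rows of $W$, and the weight satisfies
\[
w\ge\min(\theta_s|\mu|,\,h_s).
\]
The piece is \emph{capped} if $w<\theta_s|\mu|$, in which case $w\ge h_s$. Capped pieces are not allowed at level $r$. A nonempty finite family of pieces is \emph{irreducible} if its chains sum to an $s$-cycle and those of a nonempty proper subfamily never do. The zero chain counts as a cycle. For $s\le r-1$ we prove
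\begin{equation}\tag{$\mathrm M_s$}
e\Big(\bigcup_iW_i\Big)\le\sum_ie(W_i)+\Big(\sum_iw_i-H_s\Big)_+\quad\text{for every irreducible family at level $s$.}
\end{equation}
The order of the induction is $\mathrm P_0,\mathrm M_0,\mathrm P_1,\mathrm M_1,\dots,\mathrm M_{r-1},\mathrm P_r$.

At level $0$, a family with one piece satisfies $(\mathrm M_0)$ trivially. With $m\ge2$ pieces, every chain is nonzero, so $w_i\ge\lambda$ by \eqref{eq:params}. Then
\[
e\Big(\bigcup_iW_i\Big)-\sum_ie(W_i)\le t(m-1)\le\lambda(m-2)+t=\lambda m-H_0 .
\]
This proves $(\mathrm M_0)$, and taking the pieces to be single entries proves $(\mathrm P_0)$.

From now on $1\le s\le r$, and we write $\theta,H,h$ for $\theta_s,H_s,h_s$. By \eqref{eq:params} at level $s-1$, we have $H\ge1$ and $H\ge2\theta$.

\begin{lemma}\label{lem:contract}
Assume $(\mathrm M_{s-1})$. Take an irreducible family at level $s$ and two rows $a\ne a'$ of one mode in $\bigcup_iW_i$. Identify $a'$ with $a$, and partition the resulting pieces into irreducible families, called groups. For a group $G$, let $V_G$ be the union of its row sets after identification, $w_G$ its total weight, and $b_G$ the number of its pieces whose row set contained both $a$ and $a'$. Then
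\begin{equation}\label{eq:contract}
e\Big(\bigcup_iW_i\Big)\le\sum_Ge(V_G)+\max\Big[1,\ \sum_G\{\min(w_G,H)+b_G\}-H\Big].
\end{equation}
\end{lemma}

\begin{proof}
Identification does not enlarge supports, so it maps pieces to pieces. The groups are obtained by repeatedly removing a minimal nonempty subfamily whose sum is a cycle. If there is one group, the left side is $e(V_G)+1$. So assume there are at least two, and let $k$ be the mode of $a$ and $a'$.

Let $\psi$ be the sum of the original chains over some union of groups. Its image under identification is an $s$-cycle. So its marginals of order at most $s$ that avoid $a$ and $a'$ vanish. Moreover, with mode $k$ deleted, $\psi_a$ and $\psi_{a'}$ have the same marginals of order at most $s-1$. Hence $\psi$ is an $s$-cycle if and only if $\psi_a$ is an $(s-1)$-cycle.

For each group, sum its original chains, take the slices at $a$ and $a'$, and delete mode $k$. Let $\chi_G$ be the one with fewer entries. By the previous paragraph, the $\chi_G$ sum to an $(s-1)$-cycle and no nonempty proper subfamily of them does. In particular $\chi_G\ne0$, so $a\in V_G$ for every $G$.

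Let $V_G'$ be $V_G$ without mode $k$, and let $w_G'=\min(w_G,H)+b_G$. We claim that $(V_G',\chi_G,w_G')$ is a piece at level $s-1$, that is,
\[
w_G'\ge\min(2\theta|\chi_G|,\,H).
\]
There are four cases. The last three occur only if $s<r$, and then $2h\ge h+1=H$.
\begin{itemize}
\item No piece of $G$ is capped. The two slices are disjoint, so $w_G\ge2\theta|\chi_G|$.
\item At least two pieces are capped. Then $w_G\ge2h\ge H$.
\item Exactly one is capped and $b_G\ge1$. Then $w'_G\ge h+1=H$.
\item Exactly one is capped and $b_G=0$. The capped piece misses $a$ or $a'$, so one of the two slices comes entirely from the other pieces. Their total weight $u$ is at least $\theta|\chi_G|$, and $w_G\ge h+u\ge\min(2u,2h)$.
\end{itemize}
This proves the claim. Applying $(\mathrm M_{s-1})$, with $H_{s-1}=H+1$, gives
\[
e\Big(\bigcup_GV_G'\Big)\le\sum_Ge(V_G')+\Big(\sum_Gw_G'-H-1\Big)_+ .
\]
Finally, let $v_k$ count rows of mode $k$. Since every $V_G$ contains $a$,
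\[
v_k\Big(\bigcup_iW_i\Big)-1\le1+\sum_G\{v_k(V_G)-1\}.
\]
Adding the last two displays gives \eqref{eq:contract}.
\end{proof}

We record one observation for use below. Take an irreducible family in which each row set is a single entry, and these entries are not all the same. The pieces at any one entry form a proper subfamily, so their sum is nonzero. The total chain is therefore an irreducible cycle whose support consists of all these entries.

\begin{lemma}\label{lem:pure}
$(\mathrm P_{s-1})$ and $(\mathrm M_{s-1})$ imply $(\mathrm P_s)$.
\end{lemma}

\begin{proof}
Statement $(\mathrm P_s)$ can be written as $v(\mu)-2K_s\le\lambda(|\mu|/2^s-2)$. By (F1) and (F2), $|\mu|\ge2^{s+1}$ and every row in use has degree at least $2^s$. So $v(\mu)\le K_s|\mu|/2^s$, which settles the case $\lambda\ge K_s$.

Assume $\lambda<K_s$ and that there is a counterexample. Any counterexample has $v(\mu)>\theta|\mu|$, so it uses a row $z$ of degree less than $K_s/\theta$. Choose a counterexample $\mu$ and such a row $z$ so that, in this order of priority:
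\begin{enumerate}
\item $|\mu|$ is as small as possible;
\item $v(\mu)$ is as large as possible;
\item as few modes as possible are nonconstant on the support $A$ of $\mu_z$.
\end{enumerate}
By (F3) and the second choice, $\mu_z$ is an irreducible $(s-1)$-cycle.

\smallskip\noindent\emph{Some mode takes exactly two values on $A$.} Suppose not. Delete the mode of $z$ from $\mu_z$, and overwrite every other constant mode with a copy of a nonconstant one. This does not change which restrictions are $(s-1)$-cycles. The result is irreducible and has at least three rows in each of its $K_s-1$ modes. By $(\mathrm P_{s-1})$,
\[
2(K_s-1)\le2\theta|A|-H-1\le2\theta|A|-2 ,
\]
which contradicts $|A|<K_s/\theta$. So let mode $k$ take exactly the values $a,a'$ on $A$.

\smallskip\noindent\emph{Identifying $a$ and $a'$.} Regard the entries of $\mu$ as pieces of weight $\theta$, and apply Lemma~\ref{lem:contract}. All the $b_G$ are zero. A group is of one of two kinds. It may be a \emph{canceling pair}, two entries that become equal and whose values sum to zero. Then $e(V_G)=0$ and $w_G=2\theta\le H$. Otherwise, by the observation above, its total is an irreducible $s$-cycle with row set $V_G$. Then $w_G\ge2\lambda>H$ by (F2).

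Let $\Sigma=\sum_G\min(w_G,H)$. Suppose $\Sigma\ge H+1$. Then there are at least two groups, so each has fewer entries than $\mu$. The first choice gives $e(V_G)\le(w_G-H)_+$ for all $G$, and \eqref{eq:contract} yields
\[
e(\mu)\le\sum_G(w_G-H)_++\Sigma-H=\theta|\mu|-H ,
\]
a contradiction. So $\Sigma<H+1$.

Two groups of the second kind would give $\Sigma\ge2H\ge H+1$. With none, $\Sigma=\theta|\mu|\ge2\lambda\ge H+1$. So there is exactly one, and fewer than $1/\theta<2^s$ entries lie in canceling pairs. The image $\bar\mu$ of $\mu$ is the total of that one group. It is irreducible, and \eqref{eq:contract} gives $e(\mu)\le e(\bar\mu)+1$.

\smallskip\noindent\emph{Recovering the lost row.} Let $A'$ be the set of entries of $\mu$ outside $A$ that contain $a$ or $a'$. It is nonempty, since otherwise $\mu_a$ would contradict the irreducibility of $\mu_z$. The restriction of $\mu$ to $A'$ is $\mu_a+\mu_{a'}-\mu_z$, an $(s-1)$-cycle. So $A$ and $A'$ both have at least $2^s$ entries, and neither lies entirely in canceling pairs.

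In $\bar\mu$, the entries containing $z$ therefore form a nonempty proper subset of those containing $a$. Split $a$ along this subset, by (F3). The result is an irreducible cycle $\mu'$ with $|\mu'|\le|\mu|$ and $e(\mu')=e(\bar\mu)+1\ge e(\mu)$, so it is again a counterexample. The first two choices force $|\mu'|=|\mu|$ and $v(\mu')=v(\mu)$. No entries were merged, so $z$ has the same degree in $\mu'$. But mode $k$ is now constant on its slice, and the other modes are unchanged. This contradicts the third choice.
\end{proof}

\begin{lemma}
For $s\le r-1$, $(\mathrm P_s)$ and $(\mathrm M_{s-1})$ imply $(\mathrm M_s)$.
\end{lemma}

\begin{proof}
Induct on $\sum_ie(W_i)$, and let $w=\sum_iw_i$. If the sum of excesses is zero, each $W_i$ is a single entry. If these all coincide, the left side of $(\mathrm M_s)$ is zero. Otherwise every chain is nonzero, so $w_i\ge\theta$ by \eqref{eq:params}. The observation above and $(\mathrm P_s)$ then give the result.

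If the sum is positive, some $W_i$ contains two rows $a,a'$ of one mode. Apply Lemma~\ref{lem:contract}, and note that $b=\sum_Gb_G\ge1$. Identification lowers the sum of excesses by $b$. So the induction hypothesis applies to every group:
\[
e(V_G)\le\sum_{i\in G}e(W_i)-b_G+(w_G-H)_+ .
\]
Substituting in \eqref{eq:contract},
\[
e\Big(\bigcup_iW_i\Big)-\sum_ie(W_i)\le\max\Big\{1-b+\sum_G(w_G-H)_+,\ \ w-H\Big\}\le(w-H)_+ .\qedhere
\]
\end{proof}

This completes the induction, and $(\mathrm P_r)$ is the inequality of the theorem.

\medskip\noindent\textbf{Equality.} Let $K\ge2r-1$ and $m\ge2$. Take the $2m$ edges of a bipartite cycle as entries on two modes. Add copies of one of these modes until there are $K-r+1$ modes. Take the product with $\{1,2\}^{r-1}$ on $r-1$ further modes, and give every entry the same nonzero value.

A set of at most $r$ rows from distinct modes either misses one of the last $r-1$ modes or has at most one row in the others. In both cases it lies in an even number of entries, so this chain is an $r$-cycle. Each row of the first two modes has degree $2^r$. By (F1) and (F2), a restriction that is an $r$-cycle contains all or none of the entries at such a row. The bipartite cycle is connected, so the chain is irreducible. It has $2^rm$ entries and $(K-r+1)m+2(r-1)$ rows.\qed

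\end{document}
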